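# A growth condition for superquantile regression with applications to sharp convergence rates in nondegenerate problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of convergence established by Rockafellar, Royset, and Miranda for superquantile regression applies to $\epsilon$-optimal solutions and deteriorates as $1/\epsilon$. Assuming only finite second moments, we prove a quadratic growth condition for the regression problem in an explicit seminorm. The seminorm is a norm under a nondegeneracy condition that holds, for instance, whenever the response and the basis variables have a joint density. For nondegenerate problems, a perturbation with small mean size $\delta$ and bounded second moment moves the set of $\epsilon$-optimal solutions by $O(\eta/\sqrt{\epsilon+\eta})$, where $\eta=\delta\log(1/\delta)$, for every $\epsilon\in[0,1]$. With $m$ basis functions and a sufficiently large number $\nu$ of independent observations, exact solutions of such problems converge at the rate $\sqrt{m/\nu}\,\log\nu$. The logarithm disappears under bounded moments of any order above two. Both rates are optimal in the worst case, the second among all estimators when $m\le\sqrt\nu$.

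*Keywords:* Generalized regression; Superquantiles; Conditional value-at-risk; Growth conditions; Stability; Rank regression

## 1. Introduction

A risk-averse analyst who approximates a loss $Y$ by a function of an explanatory vector $X$ seldom knows their joint distribution. The fitted coefficients come from a sample or from inexact measurements, and their usefulness depends on how far they lie from the coefficients of the true distribution. We study this distance for superquantile regression, the technique of Rockafellar, Royset, and Miranda (2014), henceforth RRM, which minimizes an error measure associated with conditional value-at-risk.

The main quantitative result of RRM is their Theorem 4. It states that, under bounded second moments, a perturbation of mean size $\delta$ moves the $\epsilon$-optimal solutions in a fixed ball by $O(\epsilon^{-1}\delta\log(1/\delta))$ for small $\delta$ and $\epsilon$. Exact solutions are not covered. As RRM point out, they require a growth condition for the objective function, and none is supplied there. The theorem is also weak for sampling: if the data have a density in $\mathbb R^{m+1}$, an approximation supported on $\nu$ points has $\delta$ of order at least $\nu^{-1/(m+1)}$ (Dudley, 1969).

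Later work on superquantile regression develops duality (Rockafellar & Royset, 2018) and connections with mixed-quantile regression (Golodnikov, Kuzmenko, & Uryasev, 2019); see Grechuk, Malandii, Rockafellar, and Uryasev (2026) for an overview. Li, Zhang, and He (2026) show that the regression function generally differs from the conditional superquantile, and they analyze a different estimator aimed at the latter. Our target is the solution of the RRM problem. For general risk measures, Pichler (2013) proves continuity in Wasserstein distance and Bartl and Tangpi (2020) obtain sampling rates. These results concern values rather than minimizers.

Rates for minimizers are available in rank regression, and the slope in superquantile regression minimizes a dispersion of the type introduced by Jaeckel (1972). The classical theory (Jaeckel, 1972; Jurečková, 1971) assumes a linear model with independent, identically distributed errors of finite Fisher information. The recent expansions of Tu, Wu, Zhang, and Zhou (2026) allow growing dimension, but require bounded scores, sub-Gaussian covariates, and independent errors with a smooth positive density. Zhou and Yuan (2026) study the related estimation of portfolio weights under spectral risk measures. In superquantile regression the score is unbounded, and the intended applications are heteroscedastic and misspecified.

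Our main contribution is a growth condition that holds for every distribution with finite second moments. It shows that the objective function is curved in each direction in which the basis variables are not determined by the rank of the residual in its upper tail. We call a problem *nondegenerate* if this is the case in all directions. We use the growth condition to improve Theorem 4 of RRM in three ways.

1. Under the original hypotheses, the factor $1/\epsilon$ becomes $1/\sqrt\epsilon$ in an explicit seminorm, and the bound extends to $\epsilon=0$. For nondegenerate problems and small perturbations, the same holds in the Hausdorff distance.
2. If the problem is nondegenerate and the residual has a bounded hazard rate, exact solutions move at most linearly in the root-mean-square size of a small perturbation. For such residuals, nondegeneracy is also necessary.
3. For nondegenerate problems, exact solutions converge under sampling at the rate $\sqrt{m/\nu}$, up to a logarithm that cannot be avoided under second moments alone. No linear model, independent noise, or smooth density is needed.

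Section 2 proves the underlying inequality. Section 3 derives the growth condition and the rates of convergence. Section 4 gives matching lower bounds.

## 2. Superquantiles, deviations, and ranks

We first express the deviation measure of superquantile regression as a maximum over rankings. We then bound from below the loss caused by using a wrong ranking.

### 2.1. Definitions

Fix $\alpha\in(0,1)$ and let $c_\alpha:=\min\{1,\alpha/(1-\alpha)\}$. The symbol $k_\alpha$ denotes positive constants that depend only on $\alpha$. Constants may change from line to line. We write $x_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $\mathcal L^2$, and $\sigma$ for standard deviation. "Uniform" means uniformly distributed on $(0,1)$ unless another set is named. The probability space is enlarged whenever auxiliary randomness is needed.

For $S\in\mathcal L^2$ with quantiles $q_u(S)$, the $\beta$-superquantile is
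$$\bar q_\beta(S):=\frac1{1-\beta}\int_\beta^1q_u(S)\,du=\min_{z\in\mathbb R}\Big\{z+\frac{E[(S-z)_+]}{1-\beta}\Big\},\qquad 0<\beta<1, \tag{1}$$
and $q_\beta(S)$ attains the minimum (Rockafellar & Uryasev, 2002). It follows that $\bar q_\beta(S)\ge E[S\mid A]$ for every event $A$ of probability $1-\beta$. Equality holds exactly when, almost surely, $S\ge q_\beta(S)$ on $A$ and $S\le q_\beta(S)$ off $A$. Consequently,
$$|\bar q_\beta(S+D)-\bar q_\beta(S)|\le\min\Big\{\frac{E|D|}{1-\beta},\ \frac{\|D\|_2}{\sqrt{1-\beta}}\Big\}. \tag{2}$$

The measures of error, risk, and deviation of RRM are
$$\bar{\mathcal E}(S):=\frac1{1-\alpha}\int_0^1\bar q_\beta(S)_+\,d\beta-E[S],\qquad \bar{\mathcal R}(S):=\frac1{1-\alpha}\int_\alpha^1\bar q_\beta(S)\,d\beta,$$
and $\bar{\mathcal D}(S):=\bar{\mathcal R}(S)-E[S]$. Fubini's theorem gives the known spectral form (Rockafellar & Royset, 2018)
$$\bar{\mathcal R}(S)=\int_0^1\varphi(u)q_u(S)\,du,\qquad \varphi(u):=\frac1{1-\alpha}\Big(\log\frac{1-\alpha}{1-u}\Big)_+, \tag{3}$$
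where $\int_0^1\varphi=1$ and $\int_0^1\varphi^2=2/(1-\alpha)$.

Part (b) of the next lemma is a quantitative form of Theorem 1 in RRM.

**Lemma 1.** *Let $S\in\mathcal L^2$ and $C_0\in\mathbb R$.*

(a) *We have $\frac{c_\alpha}2E|S-E[S]|\le\bar{\mathcal D}(S)\le\sqrt{2/(1-\alpha)}\,\sigma(S)$.*

(b) *The difference $t:=\bar{\mathcal E}(S-C_0)-\bar{\mathcal D}(S)$ is nonnegative, vanishes for $C_0=\bar q_\alpha(S)$, and satisfies $(C_0-\bar q_\alpha(S))^2\le k_\alpha\,t\,\bar{\mathcal E}(S-C_0)$.*

**Proof.** Let $d=\bar{\mathcal D}(S)$. The function $I(\beta)=\int_\beta^1(q_u(S)-E[S])\,du$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12E|S-E[S]|$. Hence
$$\min\{\alpha,1-\alpha\}\max I\le I(\alpha)\le(1-\alpha)d,$$
which is the lower bound in (a). The upper bound follows from (3) and the Cauchy–Schwarz inequality.

For (b), the definitions give
$$(1-\alpha)t=\int_\alpha^1(C_0-\bar q_\beta(S))_+\,d\beta+\int_0^\alpha(\bar q_\beta(S)-C_0)_+\,d\beta,$$
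which proves the first two claims. Let $a=\frac12\min\{\alpha,1-\alpha\}$. Since $I$ is concave with values in $[0,d/c_\alpha]$, the function $\bar q_\beta(S)=E[S]+I(\beta)/(1-\beta)$ is $k_\alpha d$-Lipschitz on $[\alpha-a,\alpha+a]$. If $x=|C_0-\bar q_\alpha(S)|>0$, one of the two integrands is therefore at least $x/2$ on an interval of length $\min\{a,x/(2k_\alpha d)\}$. Thus $x\le2t/a$ or $x^2\le4k_\alpha dt$. Since $d+t=\bar{\mathcal E}(S-C_0)$, the last claim follows. $\square$

### 2.2. A lower bound on the rearrangement gap

Let $U$ be uniform. By (3) and the Hardy–Littlewood inequality,
$$\bar{\mathcal R}(S)\ge E[SQ]\quad\text{whenever $Q$ is distributed as }\varphi(U). \tag{4}$$
We call $U$ a *rank* of $S$ if $S=q_U(S)$ almost surely. Every random variable has a rank, and equality holds in (4) for the corresponding $Q=\varphi(U)$. For an arbitrary uniform $U$, define
$$\Gamma_U(S):=\bar{\mathcal R}(S)-E[S\varphi(U)],\qquad \mathcal K_U(S):=E\Big[\sqrt{\varphi(U)}\,\big|S-E[S\mid U]\big|\Big].$$
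The gap $\Gamma_U$ is nonnegative and convex. The functional $\mathcal K_U$ is a seminorm with $\mathcal K_U(S)\le\|S\|_2$.

Refinements of the Hardy–Littlewood inequality, such as those of Lemou (2015), control the distance from a function to its monotone rearrangement, with constants that depend on the distributions involved. We control only the distance to *some* function of $U$, and this permits a universal constant. The proof rotates a Gaussian vector, a device familiar from the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986).

**Lemma 2.** *For every $S\in\mathcal L^2$ and every uniform $U$,*
$$\bar{\mathcal D}(S)\,\Gamma_U(S)\ge\frac{c_\alpha}{8\pi}\,\mathcal K_U(S)^2.$$

**Proof.** Put $\xi=S-E[S\mid U]$ and $\zeta=\frac12(\operatorname{sgn}\xi-E[\operatorname{sgn}\xi\mid U])$. Then
$$|\zeta|\le1,\qquad E[\zeta\mid U]=0,\qquad E[S\zeta\mid U]=\tfrac12E[|\xi|\mid U].$$
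Let $B\in\{-1,1\}$ satisfy $E[B\mid S,U]=\zeta$. Let $N_1,N_2$ be independent standard normal variables, independent of $(S,U,B)$. Since $B$ is symmetric and independent of $U$, the vector $N=(B|N_1|,N_2)$ is standard normal and independent of $U$.

Let $A=\{U>\alpha\}$ and $T=(1-\alpha)\varphi(U)$. Given $A$, the variable $T$ is standard exponential, so $\sqrt{2T}$ is distributed as the length of a standard normal vector in the plane. By rotational invariance of $N$, for each $t\in\mathbb R$ the variable
$$T_t=\frac{\|(\sqrt{2T},0)+tN\|^2}{2(1+t^2)}$$
is again standard exponential given $A$. Hence $Q=1_AT_t/(1-\alpha)$ is distributed as $\varphi(U)$. Since $E|N_1|=\sqrt{2/\pi}$,
$$(1+t^2)E[Q\mid S,U]=\varphi(U)+\frac{2t\,\zeta\sqrt{\varphi(U)}}{\sqrt{\pi(1-\alpha)}}+\frac{t^21_A}{1-\alpha}.$$
Substitution in (4) yields
$$\Gamma_U(S)-\frac{t\,\mathcal K_U(S)}{\sqrt{\pi(1-\alpha)}}+t^2\big(\bar{\mathcal R}(S)-E[S\mid A]\big)\ge0\quad\text{for all }t\in\mathbb R.$$
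By Lemma 1(a),
$$\bar{\mathcal R}(S)-E[S\mid A]\le\bar{\mathcal D}(S)+\frac{E|S-E[S]|}{2(1-\alpha)}\le\frac{2\bar{\mathcal D}(S)}{c_\alpha(1-\alpha)}.$$
The discriminant of a nonnegative quadratic is nonpositive, and the conclusion follows. $\square$

## 3. Superquantile regression

We now apply Lemma 2 to a suitable rank of the optimal residual. The first subsection gives the growth condition, and the next two treat perturbations and sampling.

### 3.1. Regression problem and growth condition

Let $H=h(X)$ for a basis function $h:\mathbb R^n\to\mathbb R^m$. We assume throughout that $E\|(H,Y)\|^2\le M<\infty$. With $Z_0(C):=Y-\langle C,H\rangle$, the regression problem is
$$P:\quad\min_{C_0\in\mathbb R,\ C\in\mathbb R^m}\ \Psi(C_0,C):=\bar{\mathcal E}(Z_0(C)-C_0).$$
Its solutions, the *regression vectors*, exist by Theorem 2 of RRM. Let $\bar G$ be the optimal value, and let $\bar{\mathcal C}_\epsilon:=\{\Psi\le\bar G+\epsilon\}$ for $\epsilon\ge0$. By Lemma 1(b), minimization over $C_0$ gives $C_0=\bar q_\alpha(Z_0(C))$ and the value
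$$G(C):=\bar{\mathcal D}(Z_0(C)).$$
Both $\Psi$ and $G$ are convex. Fix a regression vector $(\bar C_0,\bar C)$. Let $\bar Z:=Z_0(\bar C)$ be its residual and $F$ the distribution function of $\bar Z$.

**Lemma 3.** *There is a rank $U$ of $\bar Z$ such that $E[(\varphi(U)-1)H]=0$.*

**Proof.** Let $\Pi$ be the set of joint distributions of $(H,Y,U)$ with the given distribution of $(H,Y)$ and with $U$ uniform. It is convex and weakly compact. The function $L(C,\pi)=E_\pi[Z_0(C)(\varphi(U)-1)]$ is affine in each argument. It is also continuous in each, because the fixed square-integrable marginals give uniform integrability. Moreover, $G(C)=\max_\pi L(C,\pi)$.

The minimax theorem (Sion, 1958) provides $\pi\in\Pi$ with $\inf_CL(C,\pi)=\bar G$. An affine function that is bounded below is constant. Hence $E[(\varphi(U)-1)H]=0$ and
$$0=\Gamma_U(\bar Z)=\frac1{1-\alpha}\int_\alpha^1\big(\bar q_\beta(\bar Z)-E[\bar Z\mid U>\beta]\big)\,d\beta.$$
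The integrand is continuous and nonnegative, so it vanishes on $[\alpha,1)$. By the equality case stated after (1), almost surely $\bar Z=q_U(\bar Z)$ on $\{U>\alpha\}$ and $\bar Z\le q_\alpha(\bar Z)$ on $\{U\le\alpha\}$. On the latter event, replace $U$ by $\alpha$ times a rank of $\bar Z$ under the conditional probability. This produces a rank of $\bar Z$ and leaves $\varphi(U)$ unchanged. $\square$

We fix such an *optimal rank* $U$. It equals $F(\bar Z)$ almost surely outside the atoms of $\bar Z$.

**Definition 1.** Let
$$\kappa(V):=\mathcal K_U(\langle V,H\rangle),\qquad\kappa_*:=\min_{\|V\|=1}\kappa(V).$$
The problem $P$ is *nondegenerate* if the regression vector and its optimal rank can be chosen so that $\kappa_*>0$. Such a choice is then understood.

Thus $\kappa$ is a seminorm, and $\kappa(V)=0$ exactly when $\langle V,H\rangle$ is a function of $U$ on $\{U>\alpha\}$. When a constant below depends on $\kappa_*$, it does so only through a positive lower bound.

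**Theorem 1** (Growth condition). *For every $C\in\mathbb R^m$,*
$$G(C)\big(G(C)-\bar G\big)\ge\frac{c_\alpha}{8\pi}\,\kappa(C-\bar C)^2. \tag{5}$$
*If $P$ is nondegenerate, then its regression vector is unique, and there is a constant $k=k(\alpha,\kappa_*,M)$ such that, for all $(C_0,C)$,*
$$\|(C_0,C)-(\bar C_0,\bar C)\|^2\le k\,\Psi(C_0,C)\big(\Psi(C_0,C)-\bar G\big). \tag{6}$$

**Proof.** By Lemma 3, $E[Z_0(C)(\varphi(U)-1)]=\bar G$ for every $C$. Therefore $\Gamma_U(Z_0(C))=G(C)-\bar G$. Since $\bar Z$ is a function of $U$, we also have $\mathcal K_U(Z_0(C))=\kappa(C-\bar C)$. Lemma 2 gives (5).

As $\bar G\le G(C)\le\Psi(C_0,C)$, inequality (5) gives the bound on the slope in (6). For the intercept, (2) implies
$$|C_0-\bar C_0|\le|C_0-\bar q_\alpha(Z_0(C))|+\frac{\sqrt M}{1-\alpha}\|C-\bar C\|,$$
and Lemma 1(b) bounds the first term. Uniqueness follows from (6). $\square$

Some condition is needed for (6), since RRM give a three-point distribution with multiple regression vectors. The next result shows that ours is mild.

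**Proposition 1.** *The problem $P$ is nondegenerate in each of the following cases.*

(a) *Conditionally on some event of probability greater than $\alpha$, the pair $(\bar Z,\langle V,H\rangle)$ has a density for every $V\ne0$. This holds in particular if $(H,Y)$ has a density.*

(b) *$Y$ has a conditional density given $X$, and $\langle V,H\rangle$ has no atoms for $V\ne0$.*

(c) *$Y$ has an everywhere positive conditional density given $X$, and $\operatorname{Cov}(H)$ is nonsingular.*

(d) *$Z_0(C)$ is independent of $H$ for some $C$, and $\operatorname{Cov}(H)$ is nonsingular.*

*If the event in (a) has probability at least $(1+\alpha)/2$ and the densities are at most $K$ for all unit vectors $V$, then*
$$\kappa_*\ge\frac1{k_\alpha K\sigma(\bar Z)}. \tag{7}$$

**Proof.** Let $\|V\|=1$ and $W=\langle V,H\rangle$. Outside the atoms of $\bar Z$, we have $E[W\mid U]=\psi(\bar Z)$ for a Borel function $\psi$. For (a)–(c), suppose that $\kappa(V)=0$. Then, almost surely on $\{U>\alpha\}$, either $W=\psi(\bar Z)$ or $\bar Z$ is at one of its atoms.

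In case (a), the given event meets $\{U>\alpha\}$ with positive probability. This is a contradiction, because the graph of $\psi$ and countably many lines form a Lebesgue null set.

In cases (b) and (c), $\bar Z$ has no atoms. Only countably many level sets of $\psi$ have positive Lebesgue measure. In case (b), conditioning on $X$ therefore gives $\operatorname{Prob}(W=\psi(\bar Z))=0$, a contradiction. In case (c), for almost every value $x$ of $X$, we obtain $\psi(z)=\langle V,h(x)\rangle$ for almost every $z>q_\alpha(\bar Z)$. Thus $W$ is constant, again a contradiction.

In case (d), take a rank $U$ of $Z_0(C)$ that is independent of $H$. Then $G(C')\ge E[Z_0(C')(\varphi(U)-1)]=G(C)$ for every $C'$. Hence $C$ is optimal, $U$ is an optimal rank, and $\kappa(V)=E[\sqrt{\varphi(U)}]\,E|W-E[W]|>0$.

For (7), set $\beta=\alpha+(1-\alpha)/4$ and $L=\sigma(\bar Z)\sqrt{8/(1-\alpha)}$. By Chebyshev's inequality, the given event meets $\{U>\beta,\ |\bar Z-E[\bar Z]|\le L\}$ with probability at least $(1-\alpha)/8$. The part of this intersection where $|W-\psi(\bar Z)|\le x$ has probability at most $4KLx$. With $x=(1-\alpha)/(64KL)$, we obtain $\kappa(V)\ge\sqrt{\varphi(\beta)}\,x(1-\alpha)/16$. $\square$

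In particular, the mere existence of a joint density gives uniqueness and quadratic growth. Quantile regression has no such property, as a gap in the support at the relevant quantile shows.

### 3.2. Perturbations

Let $(H^\nu,Y^\nu)$ be square integrable and defined on the same probability space as $(H,Y)$. This includes the case $H^\nu=h(X^\nu)$ of RRM. A superscript $\nu$ marks the objects of the resulting problem $P^\nu$. Put
$$\Delta:=(H^\nu-H,\,Y^\nu-Y),\qquad\delta_1:=E\|\Delta\|,\qquad\delta_2:=(E\|\Delta\|^2)^{1/2}.$$
We exclude the trivial case $\delta_1=0$ and define
$$\eta:=\delta_1\big(1+\log(\delta_2/\delta_1)\big).$$
Then $\eta\le\delta_2$. If $\delta_2$ stays bounded, $\eta=O(\delta_1\log(1/\delta_1))$ as $\delta_1\to0$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^{m+1}$ and $\mathfrak d$ for the Hausdorff distance.

We say that $\bar Z$ has *hazard rate at most* $\lambda$ if it has a density bounded by $\lambda(1-F)$. This property is preserved by translations and mixtures. It therefore holds for logistic or Laplace noise with arbitrary conditional location and with conditional scale bounded away from zero. It fails for a normal residual. We use it through the following standard duality estimate.

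**Lemma 4.** *Suppose that $\bar Z$ has hazard rate at most $\lambda$, and let $\Phi(z)=\int_{-\infty}^z\varphi(F(s))\,ds$. For every $D\in\mathcal L^2$,*
$$\Gamma_U(\bar Z+D)\le E\big[\Phi(\bar Z+D)-\Phi(\bar Z)-\Phi'(\bar Z)D\big]\le\frac{\lambda\|D\|_2^2}{2(1-\alpha)}.$$

**Proof.** The function $\Phi$ is convex and $\Phi'$ is $\lambda/(1-\alpha)$-Lipschitz, which gives the second inequality. Let $U'$ be a rank of $S=\bar Z+D$, and let $Z'=q_{U'}(\bar Z)$. Then $\varphi(U')=\Phi'(Z')$, and convexity gives
$$S\varphi(U')\le\Phi(S)-\Phi(Z')+Z'\Phi'(Z').$$
Take expectations, use that $Z'$ is distributed as $\bar Z$, and subtract $E[S\varphi(U)]=E[S\Phi'(\bar Z)]$. $\square$

**Theorem 2** (Rate of convergence under perturbation).

(a) *Suppose that $\rho\mathbb B$ contains a regression vector of each of $P$ and $P^\nu$. Let $\theta=6(1+\rho)\eta/(1-\alpha)$ and $\epsilon\ge0$. For every $(C_0,C)\in\rho\mathbb B$ in one of the sets $\bar{\mathcal C}_\epsilon$ and $\bar{\mathcal C}^\nu_\epsilon$, the other set contains a point $(C_0',C')$ with*
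$$\|(C_0,C)-(C_0',C')\|\le\frac{2\rho\,\theta}{\epsilon+\theta},\qquad\kappa(C-C')\le k_\alpha\sqrt{\bar G+\epsilon+\theta}\ \frac{\theta}{\sqrt{\epsilon+\theta}}.$$

(b) *If $P$ is nondegenerate, there are $k,\eta_0>0$, depending only on $\alpha,\kappa_*,M$, such that*
$$\mathfrak d(\bar{\mathcal C}^\nu_\epsilon,\bar{\mathcal C}_\epsilon)\le\frac{k\,\eta}{\sqrt{\epsilon+\eta}}\qquad\text{for all }\epsilon\in[0,1]\text{ and }\eta\le\eta_0.$$

(c) *If, in addition, $\bar Z$ has hazard rate at most $\lambda$, then $\mathfrak d(\bar{\mathcal C}^\nu_0,\bar{\mathcal C}_0)\le k\delta_2$ for $\eta\le\eta_0$, where $k$ also depends on $\lambda$.*

**Proof.** (a) Integrate (2) over $\beta$, splitting the integral at $1-\beta=(\delta_1/\delta_2)^2$. This gives
$$|\Psi^\nu(C_0,C)-\Psi(C_0,C)|\le(1+\|C\|)\Big(\frac{2\eta}{1-\alpha}+\delta_1\Big)\le\frac\theta2\quad\text{on }\rho\mathbb B.$$
The optimal values therefore differ by at most $\theta/2$. Within $\rho\mathbb B$, an $\epsilon$-minimizer of either problem is thus an $(\epsilon+\theta)$-minimizer of both.

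Let $x$ be the given point, and let $y\in\rho\mathbb B$ solve the other problem. By convexity,
$$x'=x+\frac\theta{\epsilon+\theta}(y-x) \tag{8}$$
is an $\epsilon$-minimizer of the other problem. The first bound follows from $\|x-y\|\le2\rho$. Both $x$ and $y$ lie in $\bar{\mathcal C}_{\epsilon+\theta}$. By (5), their slopes are within $\kappa$-distance $\big(8\pi(\bar G+\epsilon+\theta)(\epsilon+\theta)/c_\alpha\big)^{1/2}$ of $\bar C$. This gives the second bound.

(b) By (2), $\bar G\le\Psi(0,0)\le3\sqrt M/(1-\alpha)$. Hence (6) gives $\|(\bar C_0,\bar C)\|\le k$ and $\operatorname{diam}\bar{\mathcal C}_t\le k\sqrt t$ for $t\le2$. Choose $\rho=\rho(\alpha,\kappa_*,M)$ so that $\bar{\mathcal C}_2$ lies in the interior of $\rho\mathbb B$. Then choose $\eta_0$ so that $\theta\le1$. On the boundary of $\rho\mathbb B$,
$$\Psi^\nu>\bar G+\tfrac32\ge\Psi^\nu(\bar C_0,\bar C)+1.$$
By convexity, $\bar{\mathcal C}^\nu_1\subset\rho\mathbb B$. Construction (8) therefore applies to every point of either set, and
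$$\|x-x'\|\le\frac\theta{\epsilon+\theta}\operatorname{diam}\bar{\mathcal C}_{\epsilon+\theta}\le\frac{k\theta}{\sqrt{\epsilon+\theta}}.$$
Since $\eta\le\theta\le k\eta$, part (b) follows.

(c) Let $(C_0,C)$ solve $P^\nu$, and put $V=C-\bar C$ and $S=Z_0^\nu(C)$. By the proof of (b), $\|C\|\le\rho$ and $\bar{\mathcal D}(S)\le\bar G+1$. The inequality $G^\nu(C)\le G^\nu(\bar C)$ and Lemmas 3 and 4 give
$$\Gamma_U(S)\le\Gamma_U(Z^\nu_0(\bar C))+E[\langle V,H^\nu-H\rangle(\varphi(U)-1)]\le k(\delta_2^2+\delta_2\|V\|).$$
On the other hand, $\mathcal K_U(S)\ge\kappa_*\|V\|-(1+\rho)\delta_2$. Lemma 2 yields
$$\big(\kappa_*\|V\|-(1+\rho)\delta_2\big)_+^2\le k(\delta_2^2+\delta_2\|V\|),$$
so $\|V\|\le k\delta_2$. Finally, (2) gives $|C_0-\bar C_0|\le E|S-\bar Z|/(1-\alpha)\le k\delta_2$. $\square$

The first bound in (a) recovers Theorem 4 of RRM. Its proof follows theirs, together with the convexity argument of Rockafellar and Wets (1998, Section 7J). The other bounds rest on Lemma 2. We next show that nondegeneracy cannot be weakened in (c).

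**Proposition 2.** *Suppose that $\bar Z$ has a bounded hazard rate and that $\kappa(V)=0$ for a unit vector $V$. Then $G(\bar C+rV)=\bar G+o(r^2)$ as $r\to0$. Moreover, there are perturbations $(H^\nu,Y^\nu)$ with $\delta_2\to0$ whose optimal slopes $C^\nu$ satisfy $\|C^\nu-\bar C\|/\delta_2\to\infty$.*

**Proof.** Let $\psi$ be a Lipschitz function and $D=\langle V,H\rangle-\psi(\bar Z)$. For small $|r|$, the map $z\mapsto z-2r\psi(z)$ is increasing, so $\Gamma_U(\bar Z-2r\psi(\bar Z))=0$. By convexity,
$$G(\bar C+rV)-\bar G=\Gamma_U(\bar Z-r\langle V,H\rangle)\le\tfrac12\Gamma_U(\bar Z-2rD).$$
On $\{U<\alpha\}$, the function $\Phi$ vanishes near $\bar Z$. Lemma 4 and dominated convergence therefore give
$$\limsup_{r\to0}\frac{G(\bar C+rV)-\bar G}{r^2}\le\frac\lambda{1-\alpha}E[D^21_{\{U>\alpha\}}].$$
On $\{U>\alpha\}$, the variable $\langle V,H\rangle$ is a square-integrable function of $\bar Z$. The right-hand side can thus be made arbitrarily small by the choice of $\psi$.

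Now let $t\downarrow0$, and set $H^\nu=H+t(\varphi(U)-1)V$ and $Y^\nu=\bar Z+\langle\bar C,H^\nu\rangle$. Then $\delta_2$ is proportional to $t$, and
$$G^\nu(\bar C+V')=\bar G-t\,\sigma^2(\varphi(U))\langle V',V\rangle+\Gamma_U(\bar Z-\langle V',H^\nu\rangle).$$
The last term is always nonnegative. For $V'=KtV$ with $K$ fixed, it is $o(t^2)$ by convexity, the first claim, and Lemma 4. Every minimizer $V'$ therefore satisfies $\langle V',V\rangle\ge Kt-o(t)$. Since $K$ is arbitrary, the conclusion follows. $\square$

### 3.3. Sampling

Now let $P^\nu$ be the problem generated by the empirical distribution of $\nu$ independent copies of $(H,Y)$. For a nondegenerate problem, $\operatorname{Cov}(H)$ is nonsingular. After an affine change of basis, we may and do assume in this subsection that
$$E[H]=0,\qquad\operatorname{Cov}(H)=I_m. \tag{9}$$
The constant $\kappa_*$ refers to this basis. The Euclidean distance between two coefficient vectors is then the $\mathcal L^2$ distance between the corresponding regression functions. Define
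$$w_\nu(u):=1+\log\min\Big\{\nu,\frac1{1-u}\Big\},\qquad\Lambda_\nu^2:=E\big[\|H\|^2w_\nu(U)^2\big]\ge m.$$

We extend the sample to independent copies of $(H,Y,U)$ and label the observations $(H_i,Y_i,U_i)$ so that $U_1<\dots<U_\nu$. With the scores $a_i:=\nu\int_{(i-1)/\nu}^{i/\nu}\varphi$, formula (3) gives
$$G^\nu(C)=\max_\pi\frac1\nu\sum_{i=1}^\nu(a_{\pi(i)}-1)(Y_i-\langle C,H_i\rangle), \tag{10}$$
where $\pi$ ranges over permutations. The identity attains the maximum at $C=\bar C$.

As in Mendelson (2014), we bound a linear term from above and, separately, a curvature term from below. For the linear term we replace ranks by uniform variables, in the manner of Hájek (1961).

**Lemma 5.** *Under (9), the vector $g:=\nu^{-1}\sum_i(a_i-1)H_i$ satisfies $E\|g\|\le7\Lambda_\nu/((1-\alpha)\sqrt\nu)$.*

**Proof.** Let $\varphi_\nu(u)=\varphi(\min\{u,1-1/\nu\})$ and $\tilde g=\nu^{-1}\sum_i(\varphi_\nu(U_i)-1)H_i$. By Lemma 3 and (9),
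$$\|E[\tilde g]\|\le\|\varphi(U)-\varphi_\nu(U)\|_2\le\frac{\sqrt2}{(1-\alpha)\sqrt\nu}.$$
Since $|\varphi_\nu-1|\le w_\nu/(1-\alpha)$, we also have $E\|\tilde g-E[\tilde g]\|\le\Lambda_\nu/((1-\alpha)\sqrt\nu)$.

To compare $g$ with $\tilde g$, condition on one observation of the unsorted sample, with uniform variable $u$. The number $B$ of larger uniform variables is binomial with parameters $\nu-1$ and $1-u$. With $\mu(u)=\max\{1,\nu(1-u)\}$,
$$E[(B+1-\mu)^2]\le2\mu,\qquad E\Big[\frac1{B+1}\Big]=\frac{1-u^\nu}{\nu(1-u)}\le\frac1\mu.$$
Using $|\log x|\le|x-1|/\sqrt x$ and $\int_0^1\log\frac{B+1}{B+s}\,ds\le\frac1{B+1}$, we obtain
$$(1-\alpha)|a_{\nu-B}-\varphi_\nu(u)|\le\int_0^1\Big|\log\frac{B+s}\mu\Big|\,ds\le\frac{|B+1-\mu|}{\sqrt{\mu(B+1)}}+\frac1{B+1}.$$
The right-hand side has conditional mean at most $3/\sqrt\mu$. Moreover, $\int_0^1du/(\mu(u)w_\nu(u)^2)\le2/\nu$. The Cauchy–Schwarz inequality gives
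$$(1-\alpha)E\|g-\tilde g\|\le3E\big[\|H\|\,\mu(U)^{-1/2}\big]\le3\sqrt2\,\Lambda_\nu/\sqrt\nu.$$
Adding the three bounds completes the proof. $\square$

For the curvature term we use the following consequence of the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $\zeta_i$ are independent square-integrable random vectors and $\psi$ is 1-Lipschitz with $\psi(0)=0$, then
$$E\sup_{\|V\|\le1}\Big|\sum_i\big(\psi(\langle V,\zeta_i\rangle)-E\psi(\langle V,\zeta_i\rangle)\big)\Big|\le4\Big(\sum_iE\|\zeta_i\|^2\Big)^{1/2}. \tag{11}$$

**Theorem 3** (Rate of convergence under sampling). *Suppose that $P$ is nondegenerate and (9) holds. There is a constant $k$, depending only on $\alpha$ and $\kappa_*$, with the following property. If $\gamma\in(0,1)$ and $\nu\ge k\Lambda_\nu^2/\gamma^2$, then, with probability at least $1-\gamma$, every regression vector of $P^\nu$ satisfies*
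$$\|(C_0^\nu,C^\nu)-(\bar C_0,\bar C)\|\le\frac{k\,\sigma(\bar Z)\,\Lambda_\nu}{\gamma\sqrt\nu}.$$
*Always $\Lambda_\nu\le\sqrt m\,(1+\log\nu)$. If each component of $H$ has $\mathcal L^p$ norm at most $K$ for some $p>2$, then $\Lambda_\nu\le k_pK\sqrt m$, where $k_p$ depends only on $p$.*

**Proof.** The first bound on $\Lambda_\nu$ is immediate. The second follows from the inequalities of Hölder and Minkowski, since $\log(1-U)$ has moments of all orders.

Subtracting an affine function of $H$ from $Y$ translates the solutions of both problems. We may thus assume $\bar C=0$, $Y=\bar Z$, and $E[Y]=0$. By positive homogeneity, it suffices to assume $\sigma(Y)\le1$ and prove the bound without the factor $\sigma(\bar Z)$. (If $Y=0$, the solution set is a cone, so boundedness reduces it to the origin.)

Let $b=\kappa_*^2\sqrt{(1-\alpha)/2}$. Fix $\tau\in(0,\frac14\min\{\alpha,1-\alpha\})$ with $\tau/(4b)+\sqrt\tau\le b/40$, and let $L=\sqrt{2/\tau}$. Let $\ell$ be an integer with $1\le\ell\le\tau\nu$, to be chosen in Step 3, and put
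$$I=\{i:\ \alpha\nu+1\le i\le(1-2\tau)\nu\}.$$
According to the parity of $\lfloor i/\ell\rfloor$, the pairs $(i,i+\ell)$ with $i\in I$ split into two families, each consisting of disjoint pairs.

Let $\omega=\Lambda_\nu/\sqrt\nu\ge\sqrt{m/\nu}$. Below, $V$ is an arbitrary unit vector. The symbol $\Xi$ denotes nonnegative random variables that do not depend on $V$ and satisfy $E[\Xi]\le k\omega$, with $k$ independent of $\ell$ and $\gamma$. Only a fixed number of them occur.

*Step 1: paired observations differ in every direction.* Let $\xi=H-E[H\mid U]$, with sample values $\xi_i$. Since $\|\langle V,\xi\rangle\|_2\le1$, two applications of the Cauchy–Schwarz inequality give
$$\kappa(V)^2\le E\big[|\langle V,\xi\rangle|1_{\{U>\alpha\}}\big]\sqrt{2/(1-\alpha)}.$$
The expectation is therefore at least $b$. Because $(|x|-K)_+\le x^2/(4K)$, truncating $|\langle V,\xi\rangle|$ at $K=1/(2b)$ reduces it by at most $b/2$.

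Let $N$ be the binomial number of indices with $U_i\le\alpha$. At most $2\tau\nu+|N-\alpha\nu|+2$ indices with $U_i>\alpha$ lie outside $I$. Applying (11) to the unsorted copies of $\xi1_{\{U>\alpha\}}$, we obtain
$$\frac1\nu\sum_{i\in I}\min\Big\{|\langle V,\xi_i\rangle|,\frac1{2b}\Big\}\ge\frac b2-\frac\tau b-\Xi. \tag{12}$$

Given $\mathcal U=(U_1,\dots,U_\nu)$, the $H_i$ are independent, and $H_i$ has the conditional distribution of $H$ given $U=U_i$. For independent integrable $W$ and $W'$,
$$E|W-W'|\ge\inf_cE|W-c|\ge\tfrac12E|W-E[W]|.$$
Let $T(V)=\nu^{-1}\sum_{i\in I}|\langle V,H_{i+\ell}-H_i\rangle|$. Taking conditional expectations in (12) then yields $E[T(V)\mid\mathcal U]\ge b/4-\tau/(2b)-\Xi$.

Next apply (11) conditionally to each family of pairs. Within a family, $\sum\|H_{i+\ell}-H_i\|^2$ has expectation at most $2m\nu$. Hence
$$T(V)\ge\frac b4-\frac\tau{2b}-\Xi. \tag{13}$$

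*Step 2: the differences have both signs.* Use $|x|\le K+(|x|-K)_+$ with $K=1/(2\sqrt\tau)$, and apply (11). Simultaneously for all index sets $J$ with $|J|\le\tau\nu$, this gives
$$\frac1\nu\sum_{i\in J}|\langle V,H_i\rangle|\le\sqrt\tau+\Xi.$$
The sum $\sum_{i\in I}(H_{i+\ell}-H_i)$ telescopes to two sums of at most $\ell$ terms each. Since $x_+=(|x|+x)/2$, inequality (13) and the choice of $\tau$ imply
$$\frac1\nu\sum_{i\in I}\langle V,H_{i+\ell}-H_i\rangle_+\ge\frac b8-\frac\tau{4b}-\sqrt\tau-\Xi\ge\frac b{10}-\Xi. \tag{14}$$
We also record three bounds:
$$\frac{\#\{i:|Y_i|>L\}}\nu\le\frac\tau2+\Xi,\qquad\frac1\nu\sum_i|\langle V,H_i\rangle|\le1+\Xi, \tag{15}$$
$$\sup_{|z|\le L}\Big|\frac1\nu\sum_i(Y_i-z)_+-E[(Y-z)_+]\Big|\le\Xi. \tag{16}$$
The first follows from Chebyshev's inequality and the binomial variance. The other two follow from (11), applied to copies of $H$ and of $(Y,1)$.

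*Step 3: the slope.* By Lemma 5 and Markov's inequality, there is $k_1$, independent of $\ell$, such that with probability at least $1-\gamma$, both $\|g\|$ and the variables $\Xi$ in (14)–(16) are at most $y:=k_1\omega/\gamma$. Choose
$$\ell=\lfloor80y\nu/b\rfloor+1,\qquad r=\frac{80L\ell}{b\nu}.$$
Then $r\le k\omega/\gamma$. If the constant in the sample-size condition is large enough, then $\ell\le\tau\nu$ and $y<\min\{b/20,\tau/2\}$. We work on the event just described.

The $Y_i$ are nondecreasing in $i$, and fewer than $\tau\nu$ of them exceed $L$ in absolute value. Thus $|Y_i|\le L$ for $\tau\nu\le i\le(1-\tau)\nu$, and telescoping gives $\sum_{i\in I}(Y_{i+\ell}-Y_i)\le2L\ell$. Moreover, $a_{i+\ell}-a_i\ge\ell/\nu$ for $i\in I$, because $\varphi'\ge1$ on $(\alpha,1)$.

Consider (10) at $C=rV$. Starting from the identity, exchange the scores within each pair of one family whenever this increases the sum. Averaging over the two families and using (14), we find
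$$\begin{aligned}G^\nu(rV)-G^\nu(0)&\ge-r\langle V,g\rangle+\frac\ell{2\nu^2}\sum_{i\in I}\big(r\langle V,H_{i+\ell}-H_i\rangle-(Y_{i+\ell}-Y_i)\big)_+\\&\ge-ry+\frac\ell{2\nu}\Big(\frac{rb}{20}-\frac{2L\ell}\nu\Big)=r\Big(\frac{b\ell}{80\nu}-y\Big)>0.\end{aligned}$$
This holds for all unit vectors $V$. By convexity, every minimizer $C^\nu$ of $G^\nu$ satisfies $\|C^\nu\|<r$.

*Step 4: the intercept.* By (2) and (15), $C_0^\nu$ differs from the empirical $\alpha$-superquantile of $Y$ by at most $r(1+y)/(1-\alpha)$. The empirical and true $\alpha$-quantiles of $Y$ both lie in $[-L,L]$. By (1) and (16), that empirical superquantile differs from $\bar C_0=\bar q_\alpha(Y)$ by at most $y/(1-\alpha)$. Hence $|C_0^\nu-\bar C_0|\le k\omega/\gamma$. $\square$

## 4. Sharpness of the rates

One family of examples shows that the dependence on $\epsilon$ in Theorem 2(b) and the logarithms in Theorems 2(b) and 3 are necessary. Let $\mathcal P_m(k)$ be the class of distributions of $(H,Y)$ that satisfy (9) and
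$$E[Y^2]\le k,\qquad\sigma(\bar Z)\le k,\qquad\kappa_*\ge1/k.$$
The constants of Theorem 2(b) are uniform on $\mathcal P_1(k)$. Those of Theorem 3 are uniform on $\mathcal P_m(k)$ and independent of $m$.

**Theorem 4** (Lower bounds). *There is a constant $k$, depending only on $\alpha$, such that the following hold.*

(a) *For every $\epsilon\in[0,1]$, there are pairs $(H,Y)$ and $(H,Y^\nu)$ with distributions in $\mathcal P_1(k)$ and with arbitrarily small $\eta$ such that*
$$\mathfrak d(\bar{\mathcal C}^\nu_\epsilon,\bar{\mathcal C}_\epsilon)\ge\frac{\eta}{k\sqrt{\epsilon+\eta}},\qquad\eta\ge\frac{\delta_1\log(1/\delta_1)}k.$$

(b) *Let $\nu\ge\max\{m^2,k\}$. For every estimator $\hat C$ based on $\nu$ independent observations, there is a distribution in $\mathcal P_m(k)$ under which*
$$\operatorname{Prob}\Big(\|\hat C-\bar C\|\ge\frac1k\sqrt{\frac m\nu}\,\log\nu\Big)\ge\frac1{15}.$$

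**Proof.** Here $\asymp$ denotes equality up to factors that depend only on $\alpha$. Let $(H',Y')$ be uniformly distributed on the centered ball of radius $\sqrt{m+3}$ in $\mathbb R^{m+1}$. It has identity covariance, $E[Y'^4]\le3$, and its orthogonal projections onto planes have densities at most $1/(2\pi)$.

Take $t>0$, signs $\chi\in\{-1,1\}^m$, and $p\in(0,1/m]$ smaller than a suitable constant depending on $\alpha$. With probability $1-p$, let $(H,Y)=(H',Y')$. Otherwise, let $(H,Y)$ be uniformly distributed on the $2m$ atoms
$$\pm\big(\chi_j\sqrt{m/p}\,e_j,\ t\big),\qquad j=1,\dots,m,$$
where $e_j$ are the coordinate vectors. Then $(H,Y)$ has mean zero, $\operatorname{Cov}(H)=(2-p)I_m$, and $E[Y^2]\le1+pt^2$. Dividing $H$ by $\sqrt{2-p}$ gives (9) and changes only constants, so we omit this rescaling.

By Proposition 1(a) and Theorem 1, the optimal slope is unique. By symmetry, it lies on the line $C=x\chi/\sqrt m$, $x\in\mathbb R$. On this line, the residual on the ball is distributed as $\sqrt{1+x^2}\,Y'$, and at the atoms it equals $\pm(t-x/\sqrt p)$. Suppose that
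$$t-|x|/\sqrt p\ge\sqrt{(m+3)(1+x^2)}. \tag{17}$$
Then the atoms occupy the lowest and the highest $p/2$ of the ranks, and (3) gives
$$G(x\chi/\sqrt m)=A\sqrt{1+x^2}-sx+s\sqrt p\,t, \tag{18}$$
where
$$s=\frac1{\sqrt p}\int_{1-p/2}^1\varphi\asymp\sqrt p\,\log\frac1p,\qquad A=(1-p)\int_0^1q_u(Y')\,\varphi\big(\tfrac p2+(1-p)u\big)\,du.$$
As $p\to0$, the Cauchy–Schwarz inequality shows that $A\to\bar{\mathcal D}(Y')$ uniformly in $m$. The fourth-moment bound gives $E|Y'|\ge1/\sqrt3$. By Lemma 1(a), $A\asymp1$ and $s\le A/2$ for small $p$.

Solving a quadratic inequality shows that the $\epsilon$-minimizers of the right-hand side of (18) form an interval with midpoint
$$\frac{s\,(\sqrt{A^2-s^2}+\epsilon)}{A^2-s^2}\ge\frac sA. \tag{19}$$
For $\epsilon\le1$, this interval is contained in $\{|x|\le k_\alpha(s+\sqrt\epsilon)\}$. Choose
$$t=K\big(\sqrt m+(s+\sqrt\epsilon)/\sqrt p\big),$$
with $K=K(\alpha)$ so large that (17) holds in a neighborhood of the interval. By convexity, the interval is then also the set of $\epsilon$-minimizers of $G$ on the line.

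Since $pm\le1$, the quantities $E[Y^2]$, $\|\bar C\|$, and $\sigma(\bar Z)$ are at most $k_\alpha$. For a unit vector $V$, the vectors $(-\bar C,1)$ and $(V,0)$ have Gram determinant at least one. On the ball component, $(\bar Z,\langle V,H\rangle)$ therefore has density at most $1/(2\pi)$. By (7), $\kappa_*\ge1/k_\alpha$. The examples thus belong to the required class.

(a) Let $m=1$ and $\chi=1$. Obtain $Y^\nu$ by reversing the sign of $Y$ at the atoms, which produces the example with $\chi=-1$. Then $\delta_1=2pt$ and $\delta_2=2\sqrt p\,t$. Since $p/k_\alpha\le\delta_1\le k_\alpha\sqrt p$,
$$\eta\asymp\delta_1\log(1/\delta_1)\asymp s(s+\sqrt\epsilon).$$
In particular, $\eta\to0$ as $p\to0$, and $\eta/\sqrt{\epsilon+\eta}\le k_\alpha s$. The projections of $\bar{\mathcal C}_\epsilon$ and $\bar{\mathcal C}^\nu_\epsilon$ onto the slope axis are mirror-image intervals. By (19), their Hausdorff distance is at least $2s/A$, which proves (a).

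(b) Let $p=m/\nu\le\nu^{-1/2}$ and $\epsilon=0$. The optimal slope is $\bar x\chi/\sqrt m$, where $\bar x$ does not depend on $\chi$ and $\bar x\ge s/A\asymp\sqrt{m/\nu}\,\log\nu$. We use the standard hypercube argument of Assouad and draw $\chi$ uniformly at random.

The $j$th pair of atoms is absent from the sample with probability $(1-1/\nu)^\nu\ge1/4$. On that event, the sample is independent of $\chi_j$. Hence $\hat C_j\chi_j\le0$ with probability at least $1/8$. The number of such indices $j$ is at most $m$ and has mean at least $m/8$. It is therefore at least $m/16$ with probability at least $1/15$, and in that case $\|\hat C-\bar C\|\ge\bar x/4$. The same probability bound must hold for at least one fixed $\chi$. $\square$

## 5. Conclusions

Under finite second moments, superquantile regression satisfies a quadratic growth condition in a seminorm that measures the variation left in the basis variables once the rank of the residual is known. When that seminorm is a norm, as it is for every joint density, exact regression vectors converge under both perturbation and sampling at explicit rates. These rates are optimal in the worst case over the classes of Section 4.

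For degenerate problems we obtain only the bounds of Theorem 2(a). We have not optimized the dependence of Theorem 3 on the confidence level, nor derived a limiting distribution.
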